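# Lifting Without Linearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pooled screens put several molecules in each cell and recover their activities afterwards, assuming that activities add. We ask what can be learned if they do not. We assume only that the readout is bounded and that most molecules are inert. The rest may interact arbitrarily. We find the minimax error up to constants, for every library size and every number of viral doses. With a small library, the sparse regression rate $\tau$ survives intact. With a large library, the best single dose gives $\tau^{2/3}$. A Chebyshev dilution series gives $\tau\log(1/\tau)$, and no choice of pool sizes does better.

## 1 Introduction

A screen can test many more molecules than it has cells, if each cell receives several. Weinstein et al. (2025) use this idea to train sequence-activity models. Their method, LIFT, delivers a Poisson number of random library sequences into each cell and fits a neural network to the pooled readouts. The Poisson mean is the multiplicity of infection (MOI). Their analysis rests on two assumptions: active molecules are rare (*sparsity*), and a cell reports the sum of its molecules' activities (*linearity*).

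Linearity is the more doubtful of the two. Receptors saturate, compete and pair with one another. Weinstein et al. note the limitation and suggest extending the model to include interactions. But there are far more combinations than molecules, and in a generative library most sequences are seen only once.

In this article we drop linearity altogether. How much of the gain from pooling is due to sparsity alone, and how should the virus be dosed to obtain it?

**Overview and contributions.** We define activity without an additive model (Section 2). We then give an experiment and a training rule that never fit an interaction (Section 4), with a guarantee for general model classes (Section 5.1).

Our main result shows that this method is optimal (Section 5.2). Suppose the library has $D$ types of molecule, with $\kappa$ molecules per type, and at most a fraction $s/D$ of it affects the readout. With $n$ cells, put $\tau=s\log(D/s)/n$. For $s/D\le\tau\le1$, the best possible squared error per active type is of order

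$$
\tau\min\{\kappa,\ \tau^{-1/3}\}\quad\text{with one MOI},\qquad
\tau\log\big(e\min\{\kappa,\ \tau^{-1}\}\big)\quad\text{with arbitrary pool sizes}.
$$

So interactions cost only a constant factor in a conventional compressed screen, where $\kappa=1$. They become costly when the screen is lifted to a large library. The cost grows linearly in library size at one MOI, and logarithmically under a titration, until it reaches the ceilings above.

## 2 Removing Linearity

The library is a known distribution $p$ on a set $\mathcal X$ of molecules. The contents of a cell form a counting measure $\mu=\sum_j\delta_{x_j}$. We write $g\cdot\mu=\sum_j g(x_j)$ and $p(g)=\int g\,dp$. Norms and inner products are those of $L^2(p)$.

Given its contents, each cell independently returns a readout $y\in[0,1]$ with mean $F(\mu)$. The noise distribution is arbitrary. Counts can be capped or thresholded first, since there is no additive scale to preserve. The *activity* of a molecule is its effect when tested alone,

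$$
f(x)=F(\delta_x)-F(0).
$$

**Assumption 2.1 (Sparsity).** *There is an unknown set $A$, with $p(A)\le\rho$, such that $F(\mu)=F(\mu|_A)$ for all $\mu$.*

Molecules outside $A$ are inert. Those inside may saturate, inhibit or cooperate, at any order. In particular $A$ may contain *modulators*, which have no activity alone but change the effect of others.

**What an additive fit learns.** At MOI $\bar m$, the measure $\mu$ is a Poisson process with intensity $\bar mp$. The Mecke equation (Appendix A) gives

$$
\operatorname{Cov}(y,\,g\cdot\mu)=\bar m\langle g,f_{\bar m}\rangle,\qquad f_{\bar m}(x)=\mathbb E[F(\mu+\delta_x)-F(\mu)].
$$

Also $\operatorname{Var}(g\cdot\mu)=\bar m\|g\|^2$. So least squares with an intercept targets $f_{\bar m}$, the effect of adding $x$ to a typical cell. We want $f=f_0$. Lowering the MOI reduces the bias, but it also gives up information. This suggests two steps.

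*In the experiment, vary the dose.* Sparsity makes $f_{\bar m}$ an entire function of $\bar m$ that changes on the scale $1/\rho$. We can measure it at several large doses and extrapolate to zero.

*In training, search for $A$ only to correct what remains.* Any set containing $A$ yields an exact correction to the extrapolation. These corrections are uniformly tiny, so we can compare very many candidate sets without overfitting.

## 3 Related Work

Compressed screens (Yao et al., 2023; Liu et al., 2024) recover the activities of a fixed list of molecules from additive pools. LIFT extends them to function classes, and Jakobsen & Weinstein (2026) extend it to iteratively designed mixtures. We keep the random delivery of LIFT and remove additivity.

Other work allows particular nonlinearities. Plan & Vershynin (2016) let the readout be an unknown function of one linear form. Cheng et al. (2021) let it depend monotonically on the number of active items. Group testing with inhibitors uses a fixed Boolean rule (Farach et al., 1997; Ganesan et al., 2014). Each prescribes the form of the interaction, which Assumption 2.1 leaves free.

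Extrapolation from Chebyshev points is classical in experimental design (Hoel & Levine, 1964). Closest to our use is Cortez et al. (2022), who estimate a total treatment effect on an unknown network by extrapolating across treatment probabilities. They assume interactions of bounded order and bound the variance of a scalar estimate. We estimate a function, allow every order, and prove matching lower bounds.

Two of our tools have close precedents. Complex analysis and Laguerre polynomials have been used to study the inversion of binomial thinning (Polyanskiy et al., 2017; Jana et al., 2020). Selecting a model by pairwise comparisons follows Birgé (2006). To our knowledge, the correction in Section 4.2 and the minimax rates are new.

## 4 Titrating Cell-Based Screens

### 4.1 Experimental Design

The design has three parameters: an integer $k\ge0$, a reference dose $t_0\ge1$, and a top dose $0<t\le t_0/2$. When $k\ge1$ we also require $t\le k^2$.

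*Prepare a dilution series.* For $j=1,\dots,k$, let $\theta_j=(2j-1)\pi/(4k)$. Tube $j$ has MOI $\bar m_j$, share of cells $\omega_j$ and weight $\beta_j$, where

$$
\bar m_j=\frac t\rho\sin^2\theta_j,\qquad \omega_j=\frac1{4k^2\sin^2\theta_j},\qquad \beta_j=\frac{(-1)^{j-1}}{k}\cot\theta_j. \tag{1}
$$

The shares sum to $1/2$. The product $\omega_j\bar m_j$ is constant, so every tube gets the same amount of virus and only the number of cells changes.

*Add a reference.* Tube $0$ has MOI $\bar m_0=t_0/\rho$ and share $\omega_0=1/2$.

*Infect and measure.* Assign each of $n$ cells independently to a tube $J$ with these probabilities, and record $(J,\mu,y)$. Tubes that the estimator does not use need not be run. If $k=0$, only the reference is run.

### 4.2 Model and Training

Let $\mathcal G$ be a class of models, and let $\mathbb E_n$ denote the average over cells. Give each cell the score

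$$
Z(g)=\mathbb 1\{J\ge1\}\,\frac{\beta_J}{\omega_J\bar m_J}\;y\,\big(g\cdot\mu-\bar m_J\,p(g)\big).
$$

The **plain estimator** is

$$
\hat f=\arg\min_{g\in\mathcal G}\ \|g\|^2-2\,\mathbb E_nZ(g). \tag{2}
$$

It does not use the reference tube. Its objective consists of an average over cells and integrals over the library, so it can be trained with minibatches.

Now suppose $A$ belongs to a known finite family $\mathcal A$ of sets of mass at most $\rho$. In a finite library, we may take all such sets. For a set $B$ and an integer $r\ge0$, define

$$
L_{B,r}(z)=z^re^{(1-z)\bar m_0p(B)},\qquad \gamma_B(r)=L_{B,r}(0)-\sum_{j=1}^k\beta_jL_{B,r}(\bar m_j/\bar m_0),
$$

$$
Z_B(g)=\mathbb 1\{J=0\}\,\frac{2y}{\bar m_0}\Big[\sum_{x\in\mu}g(x)\,\gamma_B\big((\mu-\delta_x)(B)\big)-\bar m_0\,p(g)\,\gamma_B\big(\mu(B)\big)\Big].
$$

Sums over $\mu$ count multiplicity. Compare two candidates in $\mathcal G\times\mathcal A$ by

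$$
\Psi(g,B;g',B')=\|g\|^2-\|g'\|^2-2\,\mathbb E_n(Z+Z_{B\cup B'})(g-g'). \tag{3}
$$

We will show that $\Psi$ is unbiased for $\|g-f\|^2-\|g'-f\|^2$ whenever *either* candidate has the right set. The **corrected estimator** chooses $(g,B)$ to minimize $\max_{g',B'}\Psi(g,B;g',B')$, and returns $\hat f=g$.

## 5 Theory

Throughout, $C$ denotes an absolute constant that may change from line to line.

### 5.1 General Models

Let $\mathcal G$ be a finite class of functions $\mathcal X\to[-1,1]$, each vanishing outside some set of mass at most $\rho$. Take any $h$ with $1+\log|\mathcal G|\le h\le n$, and put

$$
\tau_0=h/n,\qquad \kappa_0=\max\{1,\ \log|\mathcal A|/h\}.
$$

If no family $\mathcal A$ is given, put $\kappa_0=\infty$. We measure the excess error relative to the mass of non-inert molecules,

$$
\mathcal E=\rho^{-1}\Big(\mathbb E\|\hat f-f\|^2-6\min_{g\in\mathcal G}\|g-f\|^2\Big).
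$$

**Theorem 5.1.** *Let $V=k^2/t$, with $V=1$ if $k=0$, and let $\eta=2e^{4t_0}(2t/t_0)^k$. Under Assumption 2.1,*

$$
\mathcal E\le C(V\tau_0+\eta^2)\quad\text{(plain)},\qquad \mathcal E\le C\tau_0(V+\eta^2\kappa_0)\quad\text{(corrected)}. \tag{4}
$$

*With suitable parameters, one of the two estimators achieves*

$$
\mathcal E\le C\tau_0\log\big(e\min\{\kappa_0,1/\tau_0\}\big).
$$

*Using only $K$ distinct MOIs, one of them achieves*

$$
\mathcal E\le CK^2\tau_0\min\big\{\kappa_0^{1/(2K-1)},\ \tau_0^{-1/(2K+1)}\big\}.
$$

The proof is in Appendix A. The theorem allows learned features: for networks with finite-precision weights, $h$ is of the order of the number of bits in the weights. For the plain estimator, the support condition can be replaced by $p(|g|)\le\rho$, the constrained form of LIFT's $L^1$ penalty.

### 5.2 The Price of Interactions

To test whether these bounds can be improved, we use the partition model of Weinstein et al. (2025).

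**Assumption 5.2 (Types).** *The library is uniform on $\kappa D$ molecules, split into $D$ known types of $\kappa$ molecules each. The activity $f$ is constant on each type. Assumption 2.1 holds with $\rho=s/D=1/q$, where $s\ge2$ is even and $q\ge256$ is an integer.*

At most $s$ types are then active. Molecules of one type share their activity, but they need not share their side effects. Put $\tau=s\log(D/s)/n$.

The *risk* of a design and estimator is the largest value of $\mathbb E\|\hat f-f\|^2/\rho$ over all assays satisfying Assumption 5.2. A cell is always filled by independent draws from $p$. We compare two kinds of design, each with at most $n$ cells.

- $R_K$ is the smallest risk when $K$ MOIs are fixed in advance. Cells may be assigned to them adaptively.
- $R_*$ is the smallest risk when the number of molecules in each cell may be chosen freely and adaptively.

**Theorem 5.3.** *Suppose $s\log(D/s)\le n\le D\log(D/s)$. Then for all $\kappa\ge1$ and $K\ge1$,*

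$$
R_*\asymp\tau\log\big(e\min\{\kappa,1/\tau\}\big),\qquad
R_K\asymp\tau\min\big\{\kappa^{1/(2K-1)},\ \tau^{-1/(2K+1)}\big\}.
$$

*The implied constants are absolute for $R_*$, and depend only on $K$ for $R_K$. Any design with at most one molecule per cell has risk at least $1/256$.*

The proof is in Appendix B. The table shows the orders of the risk.

| Design | $\kappa=1$ | $\kappa\le\tau^{-1/3}$ | $\kappa\ge1/\tau$ |
|---|---|---|---|
| One molecule per cell | $1$ | $1$ | $1$ |
| One MOI | $\tau$ | $\kappa\tau$ | $\tau^{2/3}$ |
| Two MOIs | $\tau$ | $\kappa^{1/3}\tau$ | $\tau^{4/5}$ |
| Any pool sizes | $\tau$ | $\tau\log(e\kappa)$ | $\tau\log(e/\tau)$ |

For comparison, take an additive assay with unit noise at MOI $1/\rho$. Each type appears in about $n/s$ cells, so the usual sparse regression error is $\tau$ per active type. The first column attains this rate with no assumption on how the non-inert molecules combine.

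The last column describes generative libraries, where modulators appear too rarely to be identified. To reach squared error $\varepsilon^2$, the best single MOI needs of order $\varepsilon^{-3}s\log(D/s)$ cells, whatever model is trained. A titration needs only $\varepsilon^{-2}\log(1/\varepsilon)\,s\log(D/s)$. Here the plain estimator is optimal, and it is fast. It scores each type, keeps the $s$ scores largest in magnitude, and rounds them to a grid in $[-1,1]$.

## 6 Numerical Example

Suppose a cell lights up exactly when it contains a molecule from each of two disjoint sets of mass $\rho/2$. No molecule is active alone. Yet an additive fit assigns each of these molecules the activity $e^{-\rho\bar m/2}-e^{-\rho\bar m}$. The design with $k=3$ and $t=1$, run without a reference, gives the following population values.

| Tube | $\rho\bar m_j$ | Share $2\omega_j$ | Weight $\beta_j$ | Spurious activity |
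|---|---|---|---|---|
| 1 | 0.067 | 0.829 | 1.244 | 0.032 |
| 2 | 0.500 | 0.111 | −0.333 | 0.172 |
| 3 | 0.933 | 0.060 | 0.089 | 0.234 |

The weighted combination leaves a spurious activity of $0.003$. It multiplies the noise variance by $\sum_j\beta_j^2/(2\omega_j\bar m_j)=30\rho$, relative to individual testing. A single tube with the same factor has MOI $1/(30\rho)$ and spurious activity $0.016$.

## 7 Discussion

Sparsity alone lets pooling multiply the effective number of cells by $1/\rho$, up to a logarithm. In a large library, this requires a titration in place of a single dose.

**Limitations and assumptions.** The results are theoretical, and the constants are not optimized. We assume that $p$, the MOIs and the bound $\rho$ are known, and that cells are not sorted before sequencing. Assumption 2.1 excludes effects of total viral load, such as toxicity. If MOIs are capped at $\bar m\le1/(2\rho)$, then (4) with $t_0=1$ still gives $\mathcal E\le C\big(k^2\tau_0/(\rho\bar m)+(2\rho\bar m)^{2k}\big)$.

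The lower bounds use noisy binary readouts and random delivery from the given library. They do not cover hand-picked pools or a rebuilt library. For example, an experimenter who knows the types could keep one molecule of each, which makes $\kappa=1$.

**Future directions.** The corrected estimator searches over exponentially many sets. We do not know whether a polynomial-time method can remove the plain estimator's factor $\log(e/\tau)$ when $\kappa=1$. It would also be useful to combine titration with sorting.

## A Proof of Theorem 5.1

### A.1 The weights

Let $k\ge1$. The points $z_j=\cos2\theta_j=1-2\sin^2\theta_j$ are the zeros of the Chebyshev polynomial $T_k$, and $T_k'(z_j)=(-1)^{j-1}k/\sin2\theta_j$. So the Lagrange weights for evaluation at $z=1$ are $T_k(1)/\big((1-z_j)T_k'(z_j)\big)=\beta_j$. Hence

$$
\sum_j\beta_jP(\sin^2\theta_j)=P(0)\quad\text{for every polynomial $P$ of degree below $k$}. \tag{5}
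$$

Also $\sum_j(1-z_j)^{-1}=T_k'(1)/T_k(1)=k^2$, so $\sum_j\sin^{-2}\theta_j=2k^2$. This gives

$$
\sum_{j\ge1}\omega_j=\tfrac12,\qquad \sum_j\beta_j^2\le2,\qquad \sum_j|\beta_j|\le\sqrt{2k}\le2^k.
$$

Next we show that

$$
|\gamma_B(r)|\le\eta\quad\text{for all $r$, whenever }p(B)\le2\rho. \tag{6}
$$

On the complex unit disc, $|L_{B,r}|\le e^{4t_0}$. This settles $k=0$. By Cauchy's estimate it also bounds every Taylor coefficient of $L_{B,r}$ by $e^{4t_0}$. For $k\ge1$, the terms of degree below $k$ cancel in $\gamma_B(r)$ by (5). The remainder vanishes at $0$, and has magnitude at most $2e^{4t_0}(t/t_0)^k$ on $[0,t/t_0]$. Multiplying by $\sum_j|\beta_j|$ gives (6).

### A.2 The bias

The Mecke equation (Last & Penrose, 2017, Theorem 4.1) states that a Poisson process with intensity $\bar mp$ satisfies

$$
\mathbb E\sum_{x\in\mu}\phi(x,\mu)=\bar m\int\mathbb E\,\phi(x,\mu+\delta_x)\,dp(x)
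$$

for nonnegative measurable $\phi$, and hence for bounded $\phi$.

Let $B\supseteq A$ with $p(B)\le2\rho$. Put $d_r(x)=\mathbb E[F(\nu+\delta_x)-F(\nu)]$, where $\nu$ consists of $r$ independent draws from $p$ conditioned on $B$. If $p(B)=0$, only $r=0$ is needed. Then $d_0=f$ and $|d_r|\le\mathbb 1_A$.

Apply the Mecke equation and condition on $\mu(B)$. For bounded $g$ and $W$,

$$
\begin{aligned}
&\mathbb E\,y\Big[\sum_{x\in\mu}g(x)W\big((\mu-\delta_x)(B)\big)-\bar mp(g)W\big(\mu(B)\big)\Big]\\
&\qquad=\bar m\sum_r\operatorname{Poi}\big(r;\bar mp(B)\big)\,W(r)\,\langle g,d_r\rangle.
\end{aligned}
$$

Write $P_r=\operatorname{Poi}(r;\bar m_0p(B))$. Then $P_rL_{B,r}(z)=\operatorname{Poi}(r;z\bar m_0p(B))$, which equals $\mathbb 1\{r=0\}$ at $z=0$. Take $W=1$ in the dilution series and $W=\gamma_B$ in the reference. We obtain

$$
\mathbb EZ(g)=\sum_rP_r\sum_j\beta_jL_{B,r}(\bar m_j/\bar m_0)\langle g,d_r\rangle,\qquad
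\mathbb EZ_B(g)=\sum_rP_r\gamma_B(r)\langle g,d_r\rangle.
$$

Add these, and use (6) with $|\langle g,d_r\rangle|\le\sqrt\rho\,\|g\|$. This gives

$$
\mathbb E(Z+Z_B)(g)=\langle f,g\rangle,\qquad |\mathbb EZ(g)-\langle f,g\rangle|\le\eta\sqrt\rho\,\|g\|. \tag{7}
$$

### A.3 The fluctuations

We need a Bernstein-type bound in which the size of $\mathcal A$ does not multiply the range of the scores.

**Lemma A.1.** *Let $\{Y_B\}$ be at most $e^H$ functions of an i.i.d. observation. Suppose $|Y_B|\le U$ for all $B$, and $\mathbb E[U^2e^{U/b}]\le\sigma^2$. For any $\lambda,u>0$, with probability at least $1-2e^{-u}$,*

$$
\max_B(\mathbb E_n-\mathbb E)Y_B\le\frac{H+u}{\lambda n}+2\lambda\sigma^2+\frac{bu}n.
$$

*Proof.* Let $\psi(x)=\min\{x^2,|x|\}$. Then $e^{x-\psi(x)}\le1+x+\psi(x)$. For $|x|\le1$ this follows from $e^x\le1+x+x^2$. For $|x|>1$, the left side is at most $1$ and the right side is at least $1$. Therefore

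$$
\mathbb Ee^{\lambda Y_B-\psi(\lambda Y_B)}\le\exp(\lambda\mathbb EY_B+\lambda^2\sigma^2).
$$

Put $\Phi=\min\{\lambda U^2,U\}$, so that $\psi(\lambda Y_B)\le\lambda\Phi$. By Markov's inequality and a union bound, with probability at least $1-e^{-u}$,

$$
\max_B(\mathbb E_n-\mathbb E)Y_B\le\frac{H+u}{\lambda n}+\lambda\sigma^2+\mathbb E_n\Phi.
$$

Finally, $\mathbb Ee^{\Phi/b}\le1+\mathbb E[(\Phi/b)e^{U/b}]\le e^{\lambda\sigma^2/b}$. So $\mathbb E_n\Phi\le\lambda\sigma^2+bu/n$ with probability at least $1-e^{-u}$. ∎

Fix a difference $g$ of two members of $\mathcal G$. Then $|g|\le2$, $\|g\|^2\le8\rho$, and $p(|g|)\le\sqrt{2\rho}\,\|g\|\le4\rho$.

At MOI $\bar m$, the variable $X=g\cdot\mu-\bar mp(g)$ has log moment generating function $\Lambda(z)=\bar m\,p(e^{zg}-1-zg)$. For $|z|\le1/2$,

$$
\Lambda\le z^2\bar m\|g\|^2,\qquad |\Lambda'|\le2|z|\bar m\|g\|^2,\qquad \Lambda''\le e\bar m\|g\|^2.
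$$

Let $\zeta=3\sqrt{1+\rho\bar m}$, so that $\bar m\|g\|^2\le\zeta^2$. Evaluate $e^\Lambda$ and $\mathbb E[X^2e^{zX}]=(\Lambda''+\Lambda'^2)e^\Lambda$ at $z=\pm1/\zeta$. We get

$$
\mathbb Ee^{|X|/\zeta}\le2e,\qquad \mathbb E[X^2e^{|X|/\zeta}]\le37\,\bar m\|g\|^2. \tag{8}
$$

*The dilution series.* Since $\omega_j\bar m_j=1/(4\rho V)$, we have $|Z(g)|\le U=4\rho V|\beta_J||X|$ on $\{J\ge1\}$. Set $U=0$ otherwise. We have $\beta_j^2\le2$ and $\beta_j^2\rho\bar m_j\le t/k^2\le1$, so $|\beta_j|\zeta\le6$ in tube $j$. With $b=24\rho V$, it follows that $U/b\le|X|/\zeta$. By (8),

$$
\mathbb E[U^2e^{U/b}]\le37(4\rho V)^2\sum_j\omega_j\bar m_j\beta_j^2\,\|g\|^2\le C\rho V\|g\|^2.
$$

This step uses only $|g|\le2$ and $\|g\|^2\le8\rho$, which justifies the remark about the $L^1$ constraint.

*The reference.* Let $X'$ be defined like $X$, with $|g|$ in place of $g$. By (6), every $B$ with $p(B)\le2\rho$ satisfies

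$$
|Z_B(g)|\le U_0=2\eta\big(|X'|/\bar m_0+2p(|g|)\big)\mathbb 1\{J=0\}.
$$

Since $t_0\ge1$, we have $1/\bar m_0\le\rho$ and $\zeta/\bar m_0\le5\rho$. With $b=16\eta\rho$, it follows that $U_0/b\le|X'|/\zeta+1$. By (8),

$$
\mathbb E[U_0^2e^{U_0/b}]\le C\eta^2\big(\|g\|^2/\bar m_0+p(|g|)^2\big)\le C\rho\eta^2\|g\|^2.
$$

*Combining the bounds.* Apply Lemma A.1 to $Z(g)$ with $H=0$, and to $\{Z_{A\cup B}(g):B\in\mathcal A\}$ with $H=\log|\mathcal A|$. Take $1/\lambda=C\rho V$ and $1/\lambda=C\rho\eta^2$ respectively, with $C$ large enough that $2\lambda\sigma^2\le\|g\|^2/16$ in each case. Now use (7), together with $\eta\sqrt\rho\|g\|\le\|g\|^2/16+4\rho\eta^2$ and $\eta\le V+\eta^2$. With probability at least $1-4e^{-u}$,

$$
\hat L(g)\le\langle f,g\rangle+\tfrac18\|g\|^2+\Delta(u), \tag{9}
$$

where

- for the plain estimator, $\hat L=\mathbb E_nZ$ and $\Delta(u)=C\rho(Vu/n+\eta^2)$;
- for the corrected estimator, $\hat L=\max_{B\in\mathcal A}\mathbb E_n(Z+Z_{A\cup B})$ and $\Delta(u)=C\rho\big((V+\eta^2)u+\eta^2\log|\mathcal A|\big)/n$.

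### A.4 The comparison

The plain estimator is the min-max rule (3) with the correction omitted, so one argument covers both. Let $g^*\in\mathcal G$ be closest to $f$. With probability at least $1-4|\mathcal G|e^{-u}$, (9) holds for all the differences $g-g^*$. On that event, every candidate $(g,B)$ satisfies

$$
\begin{aligned}
\Psi(g,B;g^*,A)&\ge\|g-f\|^2-\|g^*-f\|^2-\tfrac14\|g-g^*\|^2-2\Delta(u)\\
&\ge\tfrac12\|g-f\|^2-\tfrac32\|g^*-f\|^2-2\Delta(u).
\end{aligned}
$$

Since $\Psi$ is antisymmetric, the worst comparison for $(g^*,A)$ is at most $\frac32\|g^*-f\|^2+2\Delta(u)$. The selected candidate does at least as well, in particular against $(g^*,A)$. Hence

$$
\|\hat f-f\|^2\le6\|g^*-f\|^2+8\Delta(u).
$$

The function $\Delta$ is affine. Integrating the tail over $u\ge\log|\mathcal G|$ gives $\rho\,\mathcal E\le8\Delta(4h)$, which is (4).

### A.5 The parameters

*Any number of MOIs.* Take $k=t_0=\lceil\log(e\min\{\kappa_0,1/\tau_0\})\rceil$ and $t=k/(2e^5)$. Then $V=2e^5k$ and $\eta=2e^{-k}$. Use the corrected estimator if $\kappa_0<1/\tau_0$, and the plain estimator otherwise. Either way, (4) gives $\mathcal E\le Ck\tau_0$.

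*$K$ MOIs.* Take $t_0=1$. The plain estimator with $k=K$ and $2t=\tau_0^{1/(2K+1)}$ gives $\mathcal E\le CK^2\tau_0^{2K/(2K+1)}$. The corrected estimator with $k=K-1$ and $2t=\kappa_0^{-1/(2K-1)}$ gives $\mathcal E\le CK^2\tau_0\kappa_0^{1/(2K-1)}$. Use the better of the two. ∎

## B Proof of Theorem 5.3

The condition on $n$ says that $1/q\le\tau\le1$.

### B.1 Upper bounds

Let $\mathcal G$ consist of the functions that are constant on types, non-zero on at most $s$ types, and valued in $q^{-1}\mathbb Z\cap[-1,1]$. Then $\min_g\|g-f\|^2\le\rho/q^2\le\rho\tau$. Also $|\mathcal G|\le(eq)^s(2q+1)^s$, so we may take $h=3s\log q$.

Let $\mathcal A$ consist of all sets of $\kappa s$ molecules. Enlarging $A$ if necessary, it belongs to $\mathcal A$. We have $\log|\mathcal A|\le\kappa s\log(eq)\le\kappa h$.

If $h\le n$, apply Theorem 5.1 with $\tau_0=3\tau$ and $\kappa_0\le\kappa$. Otherwise $\hat f=0$ has risk at most $1\le3\tau$.

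### B.2 Hidden modulators

For the lower bounds we construct a random assay, in which modulators mask the active molecules.

Split half of the types into $s/2$ blocks of $q$ types. Pick one type uniformly from each block, and let $A_0$ be their union. Split the remaining molecules into $S=\kappa s/2$ groups of $q$. Pick one molecule uniformly from each group, and let $A_1$ be the resulting set. All choices are independent, and $p(A_0)=p(A_1)=\rho/2$.

Take a sequence $(c_r)$ with $c_0=1$ and $\sup_r|c_r|\le\Gamma$, and an amplitude $0<\alpha\le1/\Gamma$. Let $y$ be Bernoulli with mean

$$
F(\mu)=\tfrac12+\tfrac\alpha2\,\mathbb 1\{\mu(A_0)=1\}\,c_{\mu(A_1)}.
$$

Assumption 5.2 holds with $A=A_0\cup A_1$ and $f=\frac\alpha2\mathbb 1_{A_0}$.

For two possible modulator sets $A_1,A_1'$, write $R=\mu(A_1)$, $R'=\mu(A_1')$ and $o=|A_1\cap A_1'|/S$. Define

$$
\chi=\mathbb E\big[\mathbb 1\{\mu(A_0)=1\}\,c_Rc_{R'}\big],
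$$

where the expectation is over $\mu$.

**Lemma B.1.** *Let $a,v\ge0$. Suppose $\chi\le a+(o+\rho)v$ for all $A_0,A_1,A_1'$ and every law of $\mu$ available to the experimenter. Let $\iota\in(0,1)$ and $\kappa'=\min\{\kappa,q^{1-\iota}\}$. Then every adaptive design and estimator has risk at least*

$$
\frac1{64}\min\Big\{\frac1{\Gamma^2},\ \frac\tau{8a},\ \frac{\iota\kappa'\tau}{2v}\Big\}.
$$

*Proof.* Let $\alpha^2$ equal the minimum above. Let $Q$ be the law of the data when all readouts are fair coins. The design's choices cancel in likelihood ratios. So given $(A_0,A_1)$, the ratio against $Q$ is

$$
\prod_i\big(1+(2y_i-1)(2F(\mu_i)-1)\big).
$$

Multiply the ratios for $A_1$ and $A_1'$. Each factor is nonnegative, and under $Q$ it has conditional mean $1+\alpha^2\chi$ given the past and the chosen law of $\mu_i$. So the product has mean at most $\exp\big(n\alpha^2(a+(o+\rho)v)\big)$.

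Let $P_{A_0}$ be the law of the data averaged over $A_1$, and put $I=n\alpha^2v$. For independent $A_1,A_1'$, the count $So$ is Binomial$(S,\rho)$. Therefore

$$
\mathrm{KL}(P_{A_0}\|Q)\le\log\mathbb E_Q\Big(\frac{dP_{A_0}}{dQ}\Big)^2\le n\alpha^2a+\rho I+\rho S(e^{I/S}-1).
$$

The first term is at most $\frac s8\log q$. For the others, let $S'=\kappa's/2\le S$, and note that $I\le\iota S'\log q$. The function $x(e^{I/x}-1)$ is nonincreasing and at least $I$. So each of the last two terms is at most $\rho S'q^\iota\le s/2$.

The mutual information between $A_0$ and the data is thus at most $s+\frac s8\log q$. The $s/2$ block choices are independent, so their individual mutual informations sum to at most this amount. By Fano's inequality, the average probability of guessing a block's choice is at most

$$
\frac14+\frac{2+\log2}{\log q}\le\frac34.
$$

In each block, guess the type on which $\hat f$ has the largest mean. A wrong guess means that block contributes at least $\alpha^2/(8D)$ to $\|\hat f-f\|^2$. Hence

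$$
\mathbb E\|\hat f-f\|^2\ge\frac s2\cdot\frac14\cdot\frac{\alpha^2}{8D}=\frac{\rho\alpha^2}{64}.\qquad∎
$$

With at most one molecule per cell, take $c_r=1$ for all $r$, $a=\rho/2$ and $v=0$. Since $\rho\le\tau$, the risk is at least $1/256$.

### B.3 Arbitrary pool sizes

Consider a cell with $M\ge1$ molecules, since an empty cell has $\chi=0$. The event $\mu(A_0)=1$ has probability at most $\min\{1,M\rho/2\}$. Given this event, the other $M-1$ molecules are independent and uniform outside $A_0$.

Each of them lies in $A_1$ with probability $\rho'=\rho/(2-\rho)$, and likewise for $A_1'$. The two indicators have correlation $\varrho=(o-\rho')/(1-\rho')\in[-\rho,o]$. Expand $c_R$ in the orthonormal basis of products of standardized indicators, with coefficients $\hat c_E$ for $E\subseteq\{1,\dots,M-1\}$. Conditionally,

$$
\mathbb E[c_Rc_{R'}]=\sum_E\hat c_E^2\,\varrho^{|E|}\le(\mathbb Ec_R)^2+(o+\rho)\Gamma^2.
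$$

So Lemma B.1 applies with $v=\Gamma^2$ and any

$$
a\ge\sup_{M\ge1}\frac{M\rho}2(\mathbb Ec_R)^2,\qquad R\sim\text{Binomial}(M-1,\rho').
$$

We need a sequence that makes this small at every $M$. Use the normalized Laguerre polynomials

$$
\ell_r(x)=\frac{L_r^{(1/2)}(x)}{L_r^{(1/2)}(0)}=\sum_{j=0}^r\binom rj\frac{(-x)^j}{(3/2)_j},
$$

where $(3/2)_j$ is the rising factorial. They have three properties for $x\ge0$.

1. $|\ell_r(x)|\le e^{x/2}$ (Abramowitz & Stegun, 1964, 22.14.13).
2. $\mathbb E\,\ell_R(x)=\ell_{M-1}(\rho'x)$, because $\mathbb E\binom Rj=\binom{M-1}j\rho'^j$.
3. $(4r+3-x)\,x\,\ell_r(x)^2\le e^x$.

To prove the third, note that $w(z)=z\ell_r(z^2)e^{-z^2/2}$ is a multiple of the Hermite function of degree $2r+1$. It solves $w''+(4r+3-z^2)w=0$, with $w(0)=0$ and $w'(0)=1$. The quantity $w'^2+(4r+3-z^2)w^2$ has derivative $-2zw^2$, so it is at most $1$ for $z\ge0$.

Now let $\Theta=\min\{\kappa,1/\tau\}\le q$, and set

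$$
b=1+\tfrac14\log\Theta\le\Theta^{1/4},\qquad c_r=\ell_r(b).
$$

Then $\rho b/2\le\rho'b\le1$. Properties 2 and 3 give $(\mathbb Ec_R)^2\le e/(M\rho b)$. So we may take $a=e/(2b)$ and, by property 1, $v=\Gamma^2=e^b$.

Choose $\iota=1/2$. Both $\kappa'$ and $1/\tau$ are at least $\sqrt\Theta$, and $be^b\le e\sqrt\Theta$. All three terms in Lemma B.1 are therefore at least $\tau b/(4e)$. This proves the lower bound on $R_*$.

### B.4 A fixed number of MOIs

Let the MOIs be $\bar m_1,\dots,\bar m_K$, and put $\nu_l=\rho\bar m_l/2$. In a tube with parameter $\nu$, both $\mu(A_0)$ and $R$ are Poisson$(\nu)$, and $\mu(A_0)$ is independent of $(R,R')$.

The variable $R$ is a sum of $S$ i.i.d. counts, of which $R'$ shares $oS$. In the Hoeffding decomposition of $c_R$, only components that depend solely on shared counts contribute to the covariance with $c_{R'}$. By symmetry, at each order $j\ge1$ these carry a fraction $\binom{oS}j/\binom Sj\le o$ of the variance. Hence

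$$
\chi\le\nu\big[(\mathbb Ec_R)^2+o\,\mathbb Ec_R^2\big]. \tag{10}
$$

Let $\Theta=\min\{\kappa^{1/(2K-1)},\tau^{-1/(2K+1)}\}\ge1$. Call tube $l$ *strong* if $\nu_l>1/\Theta$. We choose $c$ to cancel the mean signal in every strong tube.

Give each of $r$ items an independent uniform colour from $\{1,\dots,K\}$, and let $R_l$ count colour $l$. Define

$$
\xi_l=1-\frac{\mathbb 1\{R_l>0\}}{1-e^{-\nu_l/K}},\qquad c_r=\mathbb E\prod_{l\text{ strong}}\xi_l.
$$

Then $c_0=1$. For strong $l$ we have $1-e^{-\nu_l/K}\ge1/(2K\Theta)$. So $|\xi_l|\le2K\Theta$, and we may take $\Gamma=(2K\Theta)^K$.

When the number of items is Poisson$(\nu)$, the $R_l$ are independent Poisson$(\nu/K)$ variables. Thus $\mathbb Ec_R=\prod\mathbb E\xi_l$ and, by Jensen's inequality, $\mathbb Ec_R^2\le\prod\mathbb E\xi_l^2$. Both products run over strong $l$.

*In a strong tube $l$,* we have $\mathbb E\xi_l=0$ and $\mathbb E\xi_l^2=1/(e^{\nu_l/K}-1)\le K/\nu_l$. So (10) gives $\chi\le oK(2K\Theta)^{2K-2}$.

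*In any other tube,* $\nu\le1/\Theta<\nu_l$ for each strong $l$. Then $0\le\mathbb E\xi_l\le1$ and $\mathbb E\xi_l^2\le1+2K\Theta\le3K\Theta$. So (10) gives $\chi\le1/\Theta+o\,(3K)^K\Theta^{K-1}$.

Lemma B.1 therefore applies with $a=1/\Theta$ and $v=C_K\Theta^{2K-2}$, where $C_K$ depends only on $K$. Choose $\iota=2/(2K+1)$. Since $q\ge1/\tau$, we have $\kappa'\ge\Theta^{2K-1}$. Since $\Theta^{2K+1}\le1/\tau$, we have $\Gamma^{-2}\ge(2K)^{-2K}\tau\Theta$. All three terms in the lemma are at least $\tau\Theta$ times a positive constant depending only on $K$. This proves the lower bound on $R_K$. ∎
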